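# Inner Approximations of Stochastic Barrier Programs with Near-Optimal Sample Complexity under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of stochastic barrier functions (SBFs) for systems on $\mathbb R^n$ with known dynamics and additive i.i.d. noise of unknown law. The scenario method of Mathiesen et al. uses a number of samples linear in the number of regions of a piecewise affine barrier, and it need not approach the optimum of the barrier program. We construct an inner approximation with neither drawback. From $N$ samples it produces, with confidence $1-\beta$, an SBF of the true system whose bound on the $T$-step failure probability is at most
$$J^\star+O\big(\sqrt{J^\star TK/N}+TK/N\big),\qquad K=n\ln(2\ell mMN)+\ln(1/\beta).$$
Here $J^\star$ is the best bound available, when the law is known, from piecewise affine barriers with $\ell$ given regions, $m$ inequalities per region and values in $[0,M]$. No margin or regularity of the noise is assumed. For fixed $n$ and an excess of at most $J^\star/2\le1/4$, the sample size is worst-case optimal up to a factor $\log N$, and up to a constant when $N$ is polynomial in $\ell$. Our barrier lives on a finer partition, and we prove that methods confined to the given template need $\Omega(\ell)$ samples. The construction uses linear programs, but their size is exponential in $n$ and the constants are large.

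## I. Introduction

A stochastic barrier function proves that a system is unlikely to leave a safe set by means of a one-step inequality on an expectation [5], [6]. When the noise is known only through samples, this expectation cannot be evaluated. The barrier must then be fitted to the data and still satisfy the true inequality at every safe state.

Mathiesen, Romao, Calvert, Abate and Laurenti [1] achieve this by replacing the expectation constraint with a tightened chance constraint and applying scenario theory [7]. Their tightening decays at the fast rate $1/N$, at two costs. It is proportional to the number of barrier parameters, and the inequality must hold for every sample rather than on average. We therefore ask: *can a valid barrier that is almost as good as the best one for the true law be learned at the same fast rate, without paying for each parameter?*

For known dynamics and additive i.i.d. noise, the answer is yes. The contributions are:

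- An inner approximation of the barrier program that matches every true barrier pointwise, up to its oscillation on the cells of a chosen partition and a factor $1+\lambda$. The extra drift is $O(K/(\lambda N))$, where $K$ is logarithmic in the number of hyperplanes defining the partition (Theorem 1). This gives the bound in the abstract (Corollary 1).
- A recursive linear programming method for finitely many barrier constraints, whose sample size has no logarithmic factor in the accuracy (Theorem 2).
- A lower bound that matches Theorem 1 up to a universal constant for sufficiently fine partitions and small relative error (Theorem 3), and a proof that linear dependence on the number of regions is unavoidable within the template of [1] (Theorem 4).

Section II collects the tools we use. Sections III and IV state the safety problem and the barrier program. Section V contains the main results and Section VI the lower bounds. Proofs are in Section VIII.

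**Related works.** The method of [1] was extended to nonlinear dynamics in [2], again with one constraint per sample and a sample size linear in the number of parameters. Sample averages were used in [8], and piecewise constant barriers for known noise in [9]. Wu, Wagner, Ong and Xue [3] allow non-additive noise. Their multi-step guarantee, like its infinite-horizon sequel [4], imposes the condition on every sample and is linear in the number of parameters. Their sample-average guarantee uses a number of samples quadratic in the inverse tightening and holds for one state and one step at a time. They leave its multi-step version for future work. For additive noise, Corollary 1 gives a multi-step guarantee based on the expectation constraint.

Our proof borrows from the theory of Markov decision processes. Re-estimating around a reference vector is the variance reduction technique of Sidford et al. [11], and our quadratic transformations are a one-step form of the total variance argument of Azar, Munos and Kappen [10]. For values and policies under a generative model, optimal or nearly optimal sample sizes are established in [12]–[14]. Models with exogenous inputs are studied in [15], [16]. We need a vector that satisfies all the true inequalities, has multiplicative accuracy, and is computed from samples shared by all states. The two-call recursion of Section V-B supplies this. The lower bounds use the standard mixture method [19] and the unseen-points argument of [20].

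### A. Notation

Inequalities, minima and polynomials act on vectors componentwise. Scalars are identified with constant vectors, and $g^+=\max(g,0)$. The average over a batch of samples is $\hat{\mathbb E}$. The letter $C$ denotes a universal constant that may change between occurrences.

## II. Preliminaries

### A. Polyhedra and arrangements

**Proposition 1** (Affine Farkas lemma [17]). *Let $P=\{x:s_1(x)\ge0,\dots,s_m(x)\ge0\}$ be nonempty, with each $s_j$ affine. Every affine function that is nonnegative on $P$ equals $\alpha_0+\sum_j\alpha_js_j$ for some $\alpha_0,\dots,\alpha_m\ge0$.*

Consider $H$ hyperplanes in $\mathbb R^n$. Two points lie in the same *face* of their arrangement if, for each hyperplane, both lie on it or both lie strictly on the same side. There are at most $\sum_{j\le n}2^j\binom Hj\le(2H+1)^n$ faces.

### B. Random nets

**Proposition 2** ([18, Appendix A2]). *Let $\mathcal R$ be the family of sections in $\mathbb R^n$ of a Borel subset of $\mathbb R^p\times\mathbb R^n$. Suppose that $\mathcal R$ cuts out at most $\Pi$ subsets of any $2N_0$ points, and let $\rho N_0\ge8$. The probability that some member of $\mathcal R$ of measure greater than $\rho$ contains none of $N_0$ i.i.d. samples is at most $2\Pi\,2^{-\rho N_0/2}$.*

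## III. Problem statement

### A. Systems with additive noise

We consider
$$\mathbf x(k+1)=f(\mathbf x(k))+\eta(k),\qquad \mathbf x(0)\in X_0. \tag{1}$$
The map $f:\mathbb R^n\to\mathbb R^n$ is known and Borel, which includes the piecewise affine (PWA) maps of [1]. The $\eta(k)$ are i.i.d. with an arbitrary unknown law $\mathbb P$. We observe $N$ independent samples $\eta_1,\dots,\eta_N$ from $\mathbb P$.

### B. Time-bounded probabilistic safety

Let $\mathcal S$ be a Borel safe set with $\emptyset\ne X_0\subseteq\mathcal S$, and let $\mathcal U=\mathbb R^n\setminus\mathcal S$. For an integer $T\ge1$, we seek a lower bound on
$$\zeta(\mathcal S,T)=\inf_{\mathbf x(0)\in X_0}\Pr\{\mathbf x(k)\in\mathcal S\text{ for }k=0,\dots,T\},$$
together with a barrier that proves it.

## IV. Stochastic barrier functions

**Definition 1.** A Borel function $B:\mathbb R^n\to[0,\infty)$ is an SBF with constants $\gamma,c\ge0$ if $B\le\gamma$ on $X_0$, $B\ge1$ on $\mathcal U$, and
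$$\mathbb E\,B(f(x)+\eta)\le B(x)+c\qquad\text{for all }x\in\mathcal S. \tag{2}$$
We write $\mathcal Z$ for the set of all such triples $(B,\gamma,c)$.

**Proposition 3** ([5, Chapter 3]). *If $(B,\gamma,c)\in\mathcal Z$, then $\zeta(\mathcal S,T)\ge1-(\gamma+cT)$.*

The barrier program is therefore
$$\inf\{\gamma+cT:(B,\gamma,c)\in\mathcal Z\}. \tag{BP}$$

A *PWA template* is specified by $M\ge1$ and nonempty closed polyhedra $P_1,\dots,P_\ell$ covering $\mathbb R^n$, each given by at most $m\ge1$ inequalities. Its members are the functions
$$B(x)=\max\{B_i(x):x\in P_i\},$$
where $B_i$ is affine with values in $[0,M]$ on $P_i$. Let $J^\star$ be the value of (BP) restricted to the template. The choice $B\equiv1$ shows that $J^\star\le1$.

The method of [1] replaces (2) with
$$B(f(x)+\eta_s)+\nu\le B(x)+c\qquad\text{for all }x\in\mathcal S,\ s\le N. \tag{3}$$
For $\nu\le1$, Theorem 1 and Corollary 1 of [1] place the resulting optimiser in $\mathcal Z$ with confidence $1-\beta$ once $N$ is of order $M(d+\ln(1/\beta))/\nu$. Here $d=\ell(n+1)+2$.

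Condition (3) can be much stronger than (2). If one sample takes one initial state into $\mathcal U$, then (3) forces $\gamma+c\ge1$ and the certificate is vacuous. For nondegenerate Gaussian noise and bounded $\mathcal S$, this happens with probability tending to one as $N\to\infty$.

## V. Data-driven stochastic barrier function design

### A. The inner approximation

Before sampling, fix $H\ge1$ hyperplanes and a partition $I$ of $\mathbb R^n$ whose *cells* are unions of faces of their arrangement. Let $\sigma(x)\in I$ be the cell containing $x$, and define
$$\operatorname{osc}(B)=\sup_{\sigma(x)=\sigma(y)}\big|\min(B(x),1)-\min(B(y),1)\big|.$$

**Theorem 1.** *Consider System (1). Let $N\ge2$, $\beta\in(0,1)$ and $K=n\ln(2HN)+\ln(1/\beta)$. The procedure of Section V-C returns a finite set $\hat{\mathcal Z}$ of triples whose barriers are constant on cells. For every law $\mathbb P$, with probability at least $1-\beta$, both of the following hold.*

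*(i) $\hat{\mathcal Z}\subseteq\mathcal Z$.*

*(ii) For every $(B,\gamma,c)\in\mathcal Z$ and every $\lambda\in[1/N,1]$, there is $(\hat B,\hat\gamma,\hat c)\in\hat{\mathcal Z}$ such that, with $\delta=\operatorname{osc}(B)$,*
$$\hat B\le(1+\lambda)(B+\delta)\ \text{ on }\mathbb R^n,\qquad\hat\gamma\le(1+\lambda)(\gamma+\delta),$$
$$\hat c\le(1+\lambda)(c+\delta)+\frac{CK}{\lambda N}.$$

Part (i) is the guarantee sought in [1]. Part (ii) bounds what the inner approximation loses. Since $H$ enters only through its logarithm, making $\delta$ small is statistically cheap.

**Corollary 1.** *Fix a PWA template, $N\ge2$ and $\beta\in(0,1)$, and let $K=n\ln(2\ell mMN)+\ln(1/\beta)$. There is a partition, depending only on the template and $N$, for which the following holds under every law. With probability at least $1-\beta$ we have $\hat{\mathcal Z}\subseteq\mathcal Z$, and for all $T\ge1$ the value $\hat J=\min_{\hat{\mathcal Z}}(\hat\gamma+\hat cT)$ satisfies*
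$$1-\zeta(\mathcal S,T)\le\hat J\le J^\star+C\left(\sqrt{\frac{J^\star TK}{N}}+\frac{TK}{N}\right).$$

**Remark 1.** An excess of at most $\varepsilon$ is achieved once
$$N\ge C\,\frac{T(J^\star+\varepsilon)K}{\varepsilon^2}. \tag{4}$$
When $J^\star=O(\varepsilon)$, this is the $T/\varepsilon$ rate of [1], with $Md$ replaced by $n\ln(2\ell mMN)$. Moreover, the benchmark is now the optimum under (2) rather than under (3).

### B. Linear programs for finitely many constraints

Let $I$ and $A$ be finite nonempty sets. Each constraint $a\in A$ has a source $i_a\in I$ and a known measurable successor map $j_a:\mathbb R^n\to I$. For $v\in\mathbb R^I$, define the increment and the drift by
$$Y_av(\eta)=v(j_a(\eta))-v(i_a),\qquad D_av=\mathbb E\,Y_av.$$
Write $Dv=(D_av)_{a\in A}$ and $\hat D_av=\hat{\mathbb E}\,Y_av$. For $g\in\mathbb R^I$ and $q\in\mathbb R^A$, consider
$$\min_v\sum_{i\in I}v(i)\quad\text{s.t.}\quad v\ge g^+,\quad Dv\le q. \tag{LP}$$
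If (LP) is feasible, its solution $W(g,q)$ is the componentwise least feasible vector (Lemma 1). We write $\hat W(g,q)$ for the solution with $\hat D$ in place of $D$, and set it to $0$ if that program is infeasible.

**Theorem 2.** *Let $g\in[0,1]^I$, $c\ge0$, $\nu>0$, $\kappa\ge4$, and $\lambda=2^{-h}$ for an integer $h\ge1$. The procedure* Refine *below uses at most $2^{35}\kappa/(\lambda\nu)$ samples. For every law, with probability at least $1-23|A|e^{-\kappa}$, its output satisfies*
$$(g-\lambda)^+\le v\le W(g,c),\qquad Dv\le c+\nu.$$

The empirical program locates a true feasible vector accurately, but its own solution need not be feasible. Repairing it requires accurate estimates of its drifts, and our variance bound applies only to vectors that are already nearly feasible. We therefore make two recursive calls. The first obtains a nearly feasible vector using a looser tolerance. The second computes a correction of smaller range. Both divide the ratio of range to tolerance by four.

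Every batch below consists of samples not used earlier in the same run.

**Recentre**$(b,q;R,\mu,\xi,\theta,\kappa)$. Draw a batch of size $\lceil16R\kappa/(\mu\theta)\rceil$ and set
$$p_a=1-\frac{\mu\,b(i_a)}R,\qquad s_a=\hat{\mathbb E}\Big[p_aY_ab-\frac{\mu}{4R}(Y_ab)^2\Big].$$
Return $b'=b-\frac{\mu}{2R}b^2$ and $q'=q+3\mu\xi+\theta-s$.

**Solve**$(g,q,R,\nu,\kappa)$. If $2R\le\nu$, return $g^+$. Otherwise:

1. Draw a batch of size $\lceil2^{26}\kappa R/\nu\rceil$ and set $\tilde g=\hat W(g,q+\frac{63}{256}\nu)-\frac3{64}R$.
2. Set $b=\text{Solve}(\tilde g,\,q+\frac\nu4,\,R,\,4\nu,\,\kappa+2)$.
3. With $\mu=\frac1{128}$, set $(b',q')=\text{Recentre}(b,q+\frac\nu4;R,\mu,4\nu,\frac\nu{16},\kappa)$.
4. Return $b'+\text{Solve}\big((1-\mu)(g-b),\,q',\,\frac R8,\,\frac\nu2,\,\kappa+2\big)$.

**Refine**$(g,c,h,\nu,\kappa)$. If $\nu\ge1$, return $g$. Otherwise start from $b_0=0$ and $c_0=c$. For $t=0,\dots,h-1$, put
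$$R_t=2^{-t},\quad\mu_t=R_t/4,\quad\nu_t=\tfrac\nu4\left(\tfrac34\right)^{h-1-t},\quad\kappa_t=\kappa+h-1-t,$$
and compute
$$\begin{aligned}(b',q')&=\text{Recentre}(b_t,c_t;1,\mu_t,0,\nu_t/4,\kappa_t),\\ b_{t+1}&=b'+\text{Solve}\big((1-\mu_t)(g-b_t),q',R_t,\nu_t/2,\kappa_t\big),\\ c_{t+1}&=c_t+\nu_t.\end{aligned}$$
Return $b_h$.

### C. Reduction to finitely many constraints

Let $N_0=\lfloor N/2\rfloor$. Translate each of the $H$ hyperplanes by $-\eta_s$ for $s=1,\dots,N_0$, and choose a point $y_F$ in each face $F$ of the resulting arrangement. Define
$$A=\{(i,F):i\in I,\ F\cap f(\mathcal S\cap i)\ne\emptyset\}.$$
For $a=(i,F)$, set $i_a=i$ and $j_a(\eta)=\sigma(y_F+\eta)$. Then $|A|\le\bar A:=(2H+1)^n(2HN_0+1)^n$. Let $g(i)=1$ if the cell $i$ meets $\mathcal U$, and $g(i)=0$ otherwise. Put
$$\rho=\frac2{N_0}\log_2\frac{4(4HN_0+1)^{2n}}\beta,\qquad\kappa=\ln\frac{138N^2\bar A}\beta,\qquad\bar\nu_h=\frac{2^{36+h}\kappa}N.$$

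For every $c'\in\{0,\frac1N,\dots,1\}$ and every integer $1\le h\le\log_2(4N)$, compute $v=\text{Refine}(g,c',h,\bar\nu_h,\kappa)$. Each run needs at most $N/2$ samples, and all runs share the last $N-N_0$ samples. Each contributes to $\hat{\mathcal Z}$ the triple
$$\hat B=\frac{v\circ\sigma}{1-2^{-h}},\qquad\hat\gamma=\max_{X_0}\hat B,\qquad\hat c=\frac{c'+\bar\nu_h+\rho}{1-2^{-h}}. \tag{5}$$

We choose the $y_F$ as semialgebraic functions of the samples. Membership in $A$ is then an analytic event, so all events below are measurable for the completed product measure.

**Remark 2.** If $f$ is PWA and $\mathcal S$, $X_0$ are finite unions of polyhedra, all the intersection tests are linear feasibility problems. For general data, we assume that these tests are available. Each run solves at most $N$ linear programs with at most $(2H+1)^n$ variables and $\bar A+|I|$ constraints. This size is polynomial for fixed $n$ but, unlike that of the program in [1], exponential in $n$. The constants have not been optimised, and we claim no numerical advantage on small benchmarks.

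## VI. Lower bounds

We assess the method on two families of hard instances. A *design procedure* is any possibly randomised map from $N$ samples to a triple $(B,\gamma,c)$.

**Theorem 3.** *For all integers $n,r\ge1$, there are a PWA system on $\mathbb R^n$ and $H=n4^r$ hyperplanes with the following property. Let $T\ge1$, $0<\varepsilon\le J/2\le1/4$ and $0<\beta\le1/8$. There is a law $\mathbb P_0$ for which (BP) has value $J$, attained by a barrier that is constant on faces. Suppose that a design procedure*

- *returns a member of $\mathcal Z$ with probability at least $1-\beta$ under every law, and*
- *achieves $\gamma+cT<J+\varepsilon$ with probability at least $1/2$ under $\mathbb P_0$.*

*Then*
$$N\ge\frac{TJ}{2\varepsilon^2}\max\left\{n\ln\Big(1+\frac{2(2^r-1)}{5n}\Big),\ \frac34\ln\frac1{4\beta}\right\}.$$

If $H\ge n^5$, the maximum is at least a universal constant times $n\ln H+\ln(1/\beta)$. Theorem 1, with $\delta=0$ and $\lambda=\varepsilon/(2J)$, meets both requirements once $N\ge CTJK/\varepsilon^2$. In this range it is therefore optimal up to a factor $O(\log N)$. If also $N\le H^{10}$, say, it is optimal up to a universal constant, jointly in $n,H,T,J,\varepsilon$ and $\beta$.

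In this example, the closures of the faces form a PWA template with $m=2n$ and $M=1$ that contains the optimal barrier. For fixed $n$, the same conclusions thus apply to (4).

The next result explains why our output leaves the template.

**Theorem 4.** *For every odd $\ell\ge5$, there are a scalar PWA system and a PWA template with $\ell$ regions and $M=3$ having the following property. Let $T\ge1$ and $0<\varepsilon\le1/32$. Suppose that a design procedure always outputs a barrier in the template. Suppose also that, under every law with $J^\star=0$, it returns with probability greater than $3/4$ a member of $\mathcal Z$ with $\gamma+cT<\varepsilon$. Then*
$$N>\frac{(\ell-3)T}{64\,\varepsilon}.$$

On these instances, Corollary 1 needs only $O\big((T/\varepsilon)\ln(\ell T/\varepsilon)\big)$ samples. No sharper analysis of the program in [1] can give this dependence on $\ell$.

## VII. Conclusions

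For known dynamics with additive i.i.d. noise, a valid barrier nearly as good as the best member of a PWA template can be learned from a number of samples logarithmic in the number of regions. Up to a logarithm, this number is linear in the horizon. The rate is optimal in the regime of Theorem 3, and in general it cannot be attained inside the template. We do not know whether it can be attained with computation polynomial in the state dimension.

## VIII. Technical proofs

### A. Proof of Theorem 2

The allocation of samples to batches is deterministic. Conditionally on earlier batches, the inputs of each step are therefore fixed and its samples are i.i.d. We apply the lemmas below under this conditioning.

Each $D_a$ is linear and vanishes on constants. For every quadratic polynomial $\phi$,
$$Y_a\phi(v)=\phi'(v(i_a))\,Y_av+\tfrac12\phi''\,(Y_av)^2. \tag{6}$$

**Lemma 1.** *For every law, including an empirical one, $D\min(v,v')\le\max(Dv,Dv')$. If (LP) is feasible, it has a least feasible vector $W$. For each $i$, either $W(i)=g^+(i)$ or $D_aW=q_a$ for some $a$ with $i_a=i$.*

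*Proof.* If $v(i_a)\le v'(i_a)$, then $Y_a\min(v,v')\le Y_av$, and symmetrically. This proves the inequality, so the feasible set is closed under minima. It is also closed and bounded below, so (LP) has a minimiser $W$. For feasible $v$, the vector $\min(W,v)$ is feasible, which forces $W\le v$.

If neither alternative held at $i$, we could decrease $W(i)$ slightly. The constraints with $i_a=i$ have slack, and the other drifts do not increase. This contradicts minimality. ∎

**Lemma 2.** *Let $Y,Z$ be measurable functions of $\eta$ with $|Z|\le2|Y|\le2R$. Let $\mu\in(0,1]$ and $\theta>0$. For a batch of size $N'\ge16R\kappa/(\mu\theta)$, with probability at least $1-2e^{-\kappa}$,*
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\frac\mu{4R}\mathbb EY^2+\theta.$$

*Proof.* Put $t=\mu/(16R)$, so that $|tZ|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\pm tZ}\le\exp(\pm t\,\mathbb EZ+4t^2\mathbb EY^2).$$
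By Markov's inequality, each of the bounds $\pm(\hat{\mathbb E}Z-\mathbb EZ)\le4t\,\mathbb EY^2+\kappa/(tN')$ fails with probability at most $e^{-\kappa}$. ∎

Call $(g,q,R,\nu)$ *admissible* if $q\ge-8\nu$, (LP) is feasible, and $W(g,q)\le R$.

**Lemma 3** (Location). *Let $(g,q,R,\nu)$ be admissible and let $u=W(g,q+\nu/4)$. With probability at least $1-4|A|e^{-\kappa}$, Step 1 of* Solve *gives $u-R/16\le\tilde g\le u$.*

*Proof.* Put $w=W(g,q)$, so that $0\le u\le w\le R$. The vector $u'=\frac{31}{32}u+\frac1{32}w$ satisfies
$$g^+\le u'\le\min(R,u+R/32),\qquad Du'\le q+\tfrac{62}{256}\nu.$$
Let $\mu=2^{-12}$ and $\theta=2^{-10}\nu$. Then $8\mu\nu+\theta<\nu/256$, and the batch has the size required by Lemma 2. Define
$$\phi(t)=t+\frac{\mu(R^2-t^2)}{2R},\qquad\psi(t)=t-\frac{\mu(R^2-t^2)}{2R}.$$
On $[0,R]$ we have $\phi'\in[1-\mu,1]$, $\psi'\in[1,1+\mu]$, and
$$t-\mu R/2\le\psi(t)\le t\le\phi(t)\le t+\mu R/2.$$

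Neither $u$ nor $u'$ depends on the batch. Apply Lemma 2 to $(Y,Z)=(Y_au',Y_a\phi(u'))$ and to $(Y_au,Y_a\psi(u))$. By (6), the quadratic terms absorb the variance terms. Hence, with the stated probability, for all $a$,
$$\hat D_a\phi(u')\le\phi'(u'(i_a))D_au'+\theta,\qquad\hat D_a\psi(u)\ge\psi'(u(i_a))D_au-\theta. \tag{7}$$

Since $q_a\ge-8\nu$, the first inequality gives
$$\hat D_a\phi(u')\le q_a+\tfrac{62}{256}\nu+8\mu\nu+\theta\le q_a+\tfrac{63}{256}\nu.$$
Thus $\phi(u')$ is feasible for the empirical program. Its least solution $\hat w$ satisfies $\hat w\le\phi(u')\le u+3R/64$.

For the reverse bound, let $i$ maximise $\psi(u)-\hat w$. Then $\hat D_a\psi(u)\le\hat D_a\hat w$ whenever $i_a=i$. If such an $a$ had $D_au=q_a+\nu/4$, the second inequality in (7) would give
$$\hat D_a\psi(u)\ge q_a+\tfrac\nu4-8\mu\nu-\theta>q_a+\tfrac{63}{256}\nu\ge\hat D_a\hat w,$$
a contradiction. By Lemma 1, $u(i)=g^+(i)\le\hat w(i)$. The maximum is therefore nonpositive, and $\hat w\ge\psi(u)\ge u-R/64$. Subtracting $3R/64$ from both bounds on $\hat w$ proves the lemma. ∎

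**Lemma 4** (Recentring). *Let $\mu\in(0,1]$, $\xi\ge0$ and $\theta>0$. Suppose that $0\le b\le R$, $q\ge-2\xi$ and $Db\le q+\xi$. The output of* Recentre *satisfies $(1-\mu)b\le b'\le b$. With probability at least $1-2|A|e^{-\kappa}$, it also satisfies:*

*(a) $q'\ge-\xi$;*

*(b) $Db'+q'\le q+3\mu\xi+2\theta$;*

*(c) $D[(1-\mu)(u-b)]\le q'$ for every $u$ with $Du\le q$.*

*Proof.* The bounds on $b'$ are immediate, and $p_a\in[1-\mu,1]$. By (6),
$$D_ab'=p_aD_ab-\frac\mu{2R}\mathbb E(Y_ab)^2.$$
Apply Lemma 2 with $Y=Y_ab$ and $Z=p_aY-\frac\mu{4R}Y^2$. With the stated probability, for all $a$,
$$D_ab'-\theta\le s_a\le p_aD_ab+\theta.$$
The left inequality is (b). The right one gives
$$q'_a\ge(1-p_a)q_a+3\mu\xi-p_a\xi\ge-\xi,$$
which is (a). Finally, $p_a-1+\mu\in[0,\mu]$, so
$$\begin{aligned}(1-\mu)D_a(u-b)+s_a&\le(1-\mu)q_a+(p_a-1+\mu)(q_a+\xi)+\theta\\&\le p_aq_a+\mu\xi+\theta\\&\le q_a+3\mu\xi+\theta.\end{aligned}$$
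This is (c). ∎

**Lemma 5** (Recursion). *For $\kappa\ge4$,* Solve *uses at most $2^{29}\kappa R/\nu$ samples. If $(g,q,R,\nu)$ is admissible, then with probability at least $1-12|A|e^{-\kappa}$ its output satisfies*
$$(g-R/16)^+\le v\le W(g,q),\qquad Dv\le q+\nu.$$

*Proof.* Both recursive calls divide $R/\nu$ by four, so we may use induction on the depth.

If $2R\le\nu$, no samples are used and $v=g^+\le W(g,q)\le R$. Also $q\ge DW(g,q)\ge-R$, so $Dv\le R\le q+\nu$.

Now let $2R>\nu$ and put $u=W(g,q+\nu/4)\le W(g,q)$. We follow the four steps, assuming at each that the previous ones succeeded.

*Steps 1 and 2.* By Lemma 3, $u-R/16\le\tilde g\le u$. Hence $u$ is feasible for $(\tilde g,q+\nu/4)$, and the input of Step 2 is admissible. By induction,
$$0\le b\le u\le b+R/8,\qquad Db\le q+\nu/4+4\nu.$$

*Step 3.* Lemma 4 applies with budget $q+\nu/4$ and $\xi=4\nu$. It gives $q'\ge-8(\nu/2)$. The vector $z^\star=(1-\mu)(u-b)$ satisfies $Dz^\star\le q'$ and
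$$\big((1-\mu)(g-b)\big)^+\le z^\star\le R/8.$$
The input of the second recursive call is therefore admissible.

*Step 4.* By induction, that call returns $z$ with
$$0\le z\le z^\star,\qquad z\ge(1-\mu)(g-b)-R/128,\qquad Dz\le q'+\nu/2.$$
The output $v=b'+z$ satisfies $0\le v\le b+z^\star\le u\le W(g,q)$. Since $b'\ge(1-\mu)b$ and $g\le R$,
$$v\ge(1-\mu)g-R/128\ge g-R/64.$$
By Lemma 4(b),
$$Dv\le q+\left(\tfrac14+\tfrac3{32}+\tfrac18+\tfrac12\right)\nu\le q+\nu.$$

The total failure probability is at most $(4+2+24e^{-2})|A|e^{-\kappa}\le12|A|e^{-\kappa}$.

Because $\kappa R/\nu>2$, Steps 1 and 3 together use at most $2^{27}\kappa R/\nu$ samples. Because $\kappa\ge4$, the two recursive calls use at most
$$2\cdot2^{29}(\kappa+2)\frac R{4\nu}\le\frac34\cdot2^{29}\,\frac{\kappa R}\nu.$$
The sum is at most $2^{29}\kappa R/\nu$. ∎

*Proof of Theorem 2.* If $\nu\ge1$, the output $g$ has the required properties because $Dg\le1$. Assume that $\nu<1$. The constant vector $1$ is feasible, so $w=W(g,c)$ exists and $w\le1$. We show that, as long as all steps succeed,
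$$(g-R_t)^+\le b_t\le w,\qquad Db_t\le c_t. \tag{8}$$

This holds for $t=0$. Given (8), put $u=\min(w,b_t+R_t)$. Then $u\ge g$ and $b_t\le u\le b_t+R_t$, and Lemma 1 gives $Du\le c_t$.

Lemma 4 applies with $R=1$ and $\xi=0$. It gives $q'\ge0$ and shows that $(1-\mu_t)(u-b_t)\in[0,R_t]^I$ is feasible for the program passed to Solve. That input is therefore admissible. As in Step 4 above, Lemmas 4 and 5 yield
$$0\le b_{t+1}\le u\le w,\qquad b_{t+1}\ge(1-\mu_t)g-R_t/16\ge g-R_t/2,$$
and $Db_{t+1}\le c_t+\nu_t/2+\nu_t/2=c_{t+1}$. This proves (8) for $t+1$. Since $R_h=\lambda$ and $\sum_t\nu_t\le\nu$, the case $t=h$ is the claimed conclusion.

Write $s=h-1-t$, so that $R_t\nu_t=\frac12\lambda\nu(3/2)^s$. Stage $t$ uses at most
$$\Big\lceil\frac{256\kappa_t}{R_t\nu_t}\Big\rceil+\frac{2^{30}\kappa_tR_t}{\nu_t}\le\frac{2^{31}\kappa_t}{R_t\nu_t}=\frac{2^{32}(\kappa+s)}{\lambda\nu}\Big(\frac23\Big)^s$$
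samples. The sum over $s$ is at most $2^{32}(3\kappa+6)/(\lambda\nu)\le2^{35}\kappa/(\lambda\nu)$. The failure probability is at most $\sum_{s\ge0}14|A|e^{-\kappa-s}\le23|A|e^{-\kappa}$. ∎

### B. Proof of Theorem 1

For $y,y'\in\mathbb R^n$, let $E_{y,y'}=\{\eta:\sigma(y+\eta)\ne\sigma(y'+\eta)\}$. Its intersection with any $2N_0$ points is determined by the faces of $y$ and $y'$ in an arrangement of $2HN_0$ hyperplanes. Proposition 2 therefore applies with $\Pi=(4HN_0+1)^{2n}$, and our choice of $\rho$ satisfies $\rho N_0\ge8$.

If $y$ lies in a face $F$ of the translated arrangement, then $E_{y,y_F}$ contains none of the first $N_0$ samples. So, with probability at least $1-\beta/2$,
$$\mathbb P\{\sigma(y+\eta)\ne\sigma(y_F+\eta)\}\le\rho\qquad\text{for all }F\text{ and all }y\in F. \tag{9}$$

There are at most $3N^2$ runs of Refine. Conditionally on the first $N_0$ samples, they all satisfy the conclusion of Theorem 2 except with probability $69N^2\bar Ae^{-\kappa}=\beta/2$. Assume that both events hold.

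*Part (i).* Let $v$ be the output for $(c',h)$. Then $0\le v\le1$, and $v\ge1-2^{-h}$ on every cell meeting $\mathcal U$. For $x\in\mathcal S$, let $F$ be the face containing $f(x)$. Then $a=(\sigma(x),F)\in A$, and (9) gives
$$\mathbb E\,v(\sigma(f(x)+\eta))-v(\sigma(x))\le D_av+\rho\le c'+\bar\nu_h+\rho.$$
Dividing by $1-2^{-h}$ shows that the triple (5) belongs to $\mathcal Z$.

*Part (ii).* Replacing $B$ with $\min(B,1)$ preserves Definition 1 and $\delta$, so assume that $B\le1$. Let $w(i)=\sup_{x\in i}B(x)$. Then $g\le w\le1$ and $B\le w\circ\sigma\le B+\delta$.

For $a=(i,F)\in A$, choose $x\in\mathcal S\cap i$ with $f(x)\in F$. By (9) and (2),
$$D_aw\le\mathbb E\,B(f(x)+\eta)+\delta+\rho-B(x)\le c+\delta+\rho.$$
Also $D_aw\le1$. Let $c'$ be the least grid point that is at least $\min(1,c+\delta+\rho)$. Then $W(g,c')\le w$.

Choose $h$ with $\lambda/4<2^{-h}\le\lambda/2$. This $h$ is on the grid, and $(1-2^{-h})^{-1}\le1+\lambda$. The corresponding run returns $v\le w$, which gives the bounds on $\hat B$ and $\hat\gamma$. Moreover,
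$$\hat c\le(1+\lambda)\Big(c+\delta+2\rho+\frac1N+\frac{2^{38}\kappa}{\lambda N}\Big).$$
Both $\kappa$ and $\rho N$ are at most $CK$, which completes the proof. ∎

### C. Proof of Corollary 1

Put $L=\lceil mMN\rceil$. For each region $P_i$ and each nonconstant defining inequality $s_j\ge0$, include the hyperplane $\{s_j=0\}$. If $\bar s_j=\sup_{P_i}s_j$ is finite and positive, also include $\{s_j=t\bar s_j/L\}$ for $t=1,\dots,L$. If this gives no hyperplane, include an arbitrary one. Then $H\le3\ell m^2MN$. Take the faces as cells.

Each face is contained in, or disjoint from, each $P_i$. By Proposition 1, a piece of a template barrier can be written as $B_i=\alpha_0+\sum_j\alpha_js_j$ with nonnegative coefficients. Each term lies in $[0,M]$ on $P_i$. Hence $\alpha_j=0$ if $s_j$ is unbounded there, and $\alpha_j\bar s_j\le M$ otherwise.

On a face inside $P_i$, the piece $B_i$ therefore varies by at most $mM/L\le1/N$. Taking the maximum over the regions containing the face preserves this bound, as does truncating at $1$. So every template barrier has $\operatorname{osc}(B)\le1/N$.

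Apply Theorem 1 and take the infimum over feasible template barriers. Since $\ln(2HN)\le3\ln(2\ell mMN)$, we obtain, for all $T$ and all $\lambda\in[1/N,1]$,
$$\hat J\le(1+\lambda)J^\star+\frac{CTK}{\lambda N}.$$
Choose $\lambda=\min\{1,\sqrt{TK/(NJ^\star)}\}$, with $\lambda=1$ if $J^\star=0$. This is at least $1/N$ because $J^\star\le1\le K$, and it gives the stated upper bound. The safety bound follows from Theorem 1(i) and Proposition 3. ∎

### D. Proof of Theorem 3

*The system.* Put $L=2^r-1$ and $Q=2^r+1$. Identify $\{0,\dots,L\}$ with $\mathbb F_2^r$ by binary expansion, and let $\chi_t(u)=(-1)^{\langle t,u\rangle}$. Let $\mathcal S_1$ be the union, over $t=1,\dots,L$, of the open intervals
$$(tQ,\,tQ+1)\qquad\text{and}\qquad(tQ+u+1,\,tQ+u+2)\ \text{ for all }u\text{ with }\chi_t(u)=1.$$
Set $X_0=\mathcal S=\mathcal S_1^n$. Define $f(x)_j=Q\lfloor x_j/Q\rfloor+\frac12$ on $[Q,(L+1)Q)^n$, and $f=0$ elsewhere. The hyperplanes are $\{x_j=k\}$ for $j\le n$ and integers $Q\le k\le(L+1)Q$. There are $n4^r$ of them. The *label* of a safe state is $(\lfloor x_j/Q\rfloor)_j\in\{1,\dots,L\}^n$.

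*The laws.* Let $p=J/T$ and $\Delta=\varepsilon/J\le1/2$, and let $\mathbf e_j$ be the $j$th unit vector. The law $\mathbb P_0$ puts mass $1-2p$ at $0$ and mass $2p/(n2^r)$ at each $(u+1)\mathbf e_j$, for $0\le u\le L$ and $j\le n$. For a label $s$, the law $\mathbb P_s$ multiplies the latter mass by $1-\Delta\chi_{s_j}(u)$.

From a safe state with label $s$, the next state is unsafe exactly when $\eta=(u+1)\mathbf e_j$ with $\chi_{s_j}(u)=-1$. Otherwise it is safe and has label $s$. The exit probability $p'$ equals $p$ under $\mathbb P_0$ and $p(1+\Delta)$ under $\mathbb P_s$.

Under either law, take $(B,\gamma,c)\in\mathcal Z$, and let $b\le\gamma$ be the infimum of $B$ over safe states with label $s$. By (2), $b+c\ge p'+(1-p')b$. Hence $c\ge p'(1-\gamma)$, and since $Tp'\le1$,
$$\gamma+cT\ge Tp'.$$
Under $\mathbb P_0$, the triple $(\mathbf 1_{\mathcal U},0,p)$ attains this value, which is $J$. Under $\mathbb P_s$, every feasible triple has value at least $J+\varepsilon$.

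*Testing.* Let $E$ be the event that the procedure reports a value below $J+\varepsilon$. It has probability at least $1/2$ under $\mathbb P_0^N$ and at most $\beta$ under each $\mathbb P_s^N$. Put $z=2pN\Delta^2=2N\varepsilon^2/(TJ)$. By the Cauchy–Schwarz inequality,
$$\frac14\le\beta\Big(\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P_s}\Big)^N=\beta\Big(1+\frac{2p\Delta^2}{1-\Delta^2}\Big)^N\le\beta e^{4z/3}.$$
Thus $z\ge\frac34\ln\frac1{4\beta}$.

Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_s^N$. Its total variation distance from $\mathbb P_0^N$ is at least $3/8$, so $\chi^2(\bar{\mathbb P}\|\mathbb P_0^N)\ge9/16$. Orthogonality of the characters gives
$$\mathbb E_0\Big[\frac{d\mathbb P_s}{d\mathbb P_0}\frac{d\mathbb P_{s'}}{d\mathbb P_0}\Big]=1+\frac{2p\Delta^2}n\,\#\{j:s_j=s'_j\}.$$
For independent uniform labels, the count is binomial with parameters $n$ and $1/L$. Therefore
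$$\frac{25}{16}\le1+\chi^2(\bar{\mathbb P}\|\mathbb P_0^N)\le\Big(1+\frac{e^{z/n}-1}L\Big)^n\le\exp\frac{n(e^{z/n}-1)}L.$$
Since $\ln(25/16)>2/5$, we get $z\ge n\ln(1+2L/(5n))$. The two bounds on $z$ prove the theorem. ∎

### E. Proof of Theorem 4

*The system.* Write $\ell=2L+3$. Let $G_j=[2j+2,2j+3]$ for $j=1,\dots,L$, and put $y=2L+4$, $\mathcal U=[y+1,y+2]$ and $X_0=\{0\}$. Define $f(x)=y+3(x-2j-2)$ on $G_j$, and $f=0$ elsewhere. The template regions are the $G_j$, the set $\mathcal U$, and the closures of the $L+2$ remaining intervals.

*The laws.* Put $p=8\varepsilon/T$, so that $p\le pT\le1/4$. For $s\in\{0,1\}^L$, let $\mathbb P_s$ put mass $1-p$ at $0$ and mass $p/L$ at the endpoint $x_j^s=2j+2+s_j$ of each $G_j$.

Consider the template barrier equal to $3|x-x_j^s|$ on $G_j$, to $1$ on $\mathcal U$, and to $0$ elsewhere. From a safe state, its next value is almost surely zero unless the state lies in the middle third of some $G_j$. There its current value is at least $1$ and its next value is at most $1$. It is therefore feasible with $\gamma=c=0$, and $J^\star=0$ under every $\mathbb P_s$.

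*A successful output must predict $s$.* Given an output $(B,\gamma,c)$, let $\hat s_j$ indicate the endpoint of $G_j$ at which its affine piece is larger, breaking ties to the left. Suppose that the output lies in $\mathcal Z$ and has $\gamma+cT<\varepsilon$.

The map $f$ sends the midpoint of $G_j$ into $\mathcal U$. By (2), $B\ge1-p-c\ge1/2$ at that midpoint, and hence also at the endpoint indicated by $\hat s_j$. Condition (2) at $x=0$ now gives
$$c+p\gamma\ge\frac pL\sum_jB(x_j^s)\ge\frac p{2L}\,\#\{j:s_j=\hat s_j\}.$$
Multiplying by $T$ and using $pT\le1$, we find that success requires $\#\{j:s_j=\hat s_j\}<L/4$.

*Unseen intervals.* Suppose that $N\le LT/(32\varepsilon)$, and draw $s$ uniformly. The expected number of nonzero samples is $Np\le L/4$. By Markov's inequality, with probability at least $1/2$, at least $L/2$ of the $G_j$ contain no sample.

Given the samples and the randomness of the procedure, the corresponding bits $s_j$ are independent and fair. With conditional probability at least $1/2$, at least half of them agree with $\hat s_j$. The procedure thus fails with probability at least $1/4$ on average over $s$, and hence for some $s$. This contradicts the hypothesis, so $N>LT/(32\varepsilon)=(\ell-3)T/(64\varepsilon)$. ∎
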